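# SHAPE WITHOUT STRONG CONVEXITY: STRICTLY CONVEX AND PIECEWISE LINEAR APPROXIMATIONS FOR TWO-STAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

*The SHAPE algorithm of Cheung and Powell corrects an approximate recourse function with sampled subgradients. Its convergence theorem requires a differentiable, strongly convex approximation. We relax this requirement while keeping a compact feasible set, bounded slopes and the usual stepsize conditions. For two-stage linear programs whose constraint matrices take finitely many values, strict convexity suffices for the states to converge almost surely to a single optimum. No weaker convexity condition works for all such problems and stepsizes. For the same problems, a separable piecewise linear approximation with a breakpoint at every integer brings the states within a constant distance of a single optimum. The constant depends only on the matrices and on the ratio of the largest to the smallest slope increment. With general random matrices, strict convexity gives convergence of the objective values, but the states can oscillate forever. An adaptive stepsize rule restores their convergence.*

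Many resource allocation problems require us to position equipment before we know where it will be needed. A carrier, for example, moves vehicles to terminals today and assigns them to loads tomorrow. The expected value of having vehicles at the terminals is hard to compute, but a rough estimate is often at hand. Typically the estimate is separable and piecewise linear, so that today's problem remains a network with integer solutions.

Cheung and Powell (2000) introduced SHAPE to improve such an estimate by repeatedly adding linear terms. They proved almost sure convergence when the estimate is differentiable and strongly convex. Their abstract speaks of strictly convex approximations, but their proof needs the stronger property. They proposed the piecewise linear case as a heuristic.

SHAPE is related to mirror descent (Nemirovski and Yudin 1983) and to the auxiliary function method (Culioli and Cohen 1990). Guarantees for the best or averaged iterate under a general modulus of convexity go back to Nemirovski and Yudin. The last-iterate results of Z. Zhou et al. (2020) and Liu and Zhou (2024) assume a strongly convex regularizer. Juditsky et al. (2023) admit nondifferentiable regularizers, and obtain their complexity bounds under strong convexity. With a Euclidean quadratic approximation, SHAPE is the normal map method of Qiu et al. (2023), who prove convergence of the iterates for definable composite objectives.

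For piecewise linear approximations, Powell et al. (2004) learn the individual slopes and prove convergence on separable problems. S. Zhou et al. (2020) use sampled objective information and projection steps. They report that the projections can be dropped for network recourse when the initial functions are suitably constructed. Li et al. (2017) bound the objective error of averaged iterates when gradients are evaluated at rounded points. We know of no earlier result that gives a single limit point for an arbitrary strictly convex approximation when the optimum is not unique. Nor do we know of a distribution-free bound on the distance to an optimum for SHAPE with a fixed piecewise linear approximation.

In this paper we prove both results for linear problems whose constraint matrices take finitely many values. This class includes networks with random costs, demands and capacities.

Section 1 states the problem and explains the idea. Section 2 gives the procedure and an example. Section 3 proves the convergence theorems, and §4 shows what fails without their assumptions. Section 5 closes with open questions.

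## 1. THE BASIC IDEA

A first-stage decision $x\in\mathcal X\subset\mathbb R^n$ costs $c_0\cdot x$ and produces the state $s=Bx\in\mathbb R^m$. Let $\mathcal S=B\mathcal X$ and
$$C(s)=\min\{c_0\cdot x: x\in\mathcal X,\ Bx=s\}.$$
The problem is
$$\min_{s\in\mathcal S} f(s)=C(s)+E\,Q(s,\omega),\tag{1}$$
where
$$Q(s,\omega)=\min\{c_1(\omega)\cdot y:\ W(\omega)y=h(\omega)-T(\omega)s,\ \ y^-(\omega)\le y\le y^+(\omega)\}.\tag{2}$$
The bounds in (2) may be infinite. We write $f^*$ for the optimal value, $\mathcal S^*$ for the optimal set, and $D$ for the diameter of $\mathcal S$. Unmarked norms are Euclidean, and subgradients are taken relative to $\mathcal S$. The theorem of Cheung and Powell concerns the case $B=I$, $c_0=0$, in which the state is the decision itself.

Their proof follows a nonnegative gap that decreases in expectation, apart from an error of order $a_k\|s^{k+1}-s^k\|$, where $a_k$ is the stepsize. Strong convexity makes this error $O(a_k^2)$, and therefore summable. With strict convexity it is only $o(a_k)$. With a piecewise linear approximation it can be of order $a_k$. Such errors can add up and carry the iterates a long way along a flat part of $f$.

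Our approach is to control the direction of the errors. If the matrices take finitely many values, every subgradient of $f$ at $s$ is a nonnegative combination of vectors from one finite list, and each vector used separates $s$ from $\mathcal S^*$. This holds even if $f$ is not polyhedral. We then minimize the approximation subject to extra equations, chosen so that the vectors responsible for the oscillation have no effect on the minimum. After the sampling noise is subtracted, this minimum is eventually monotone, with no error term. The extra equations appear only in the proof.

## 2. THE PROCEDURE WITH A CONVEX APPROXIMATION

Let $\hat Q^0$ be convex and $M$-Lipschitz on $\mathcal S$. The approximation at iteration $k$ is
$$\hat Q^k(s)=\hat Q^0(s)+r^k\cdot s.$$

**Algorithm SHAPE**

*Step 1.* Set $k=0$ and $r^0=0$.

*Step 2.* Let $s^k$ be any minimizer of $C+\hat Q^k$ over $\mathcal S$. Choose a subgradient $p^k$ of $\hat Q^0$ at $s^k$, with $\|p^k\|\le M$, such that $\hat q^k=p^k+r^k$ satisfies
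$$C(u)-C(s^k)+\hat q^k\cdot(u-s^k)\ge0\qquad\forall u\in\mathcal S.\tag{3}$$

*Step 3.* Sample $\omega^{k+1}$, compute a subgradient $g^k$ of $Q(\cdot,\omega^{k+1})$ at $s^k$, and set
$$r^{k+1}=r^k+a_k(g^k-\hat q^k)=(1-a_k)r^k+a_k(g^k-p^k).\tag{4}$$

*Step 4.* Increase $k$ by one and return to Step 2.

To see that $p^k$ exists, extend $\hat Q^0$ to an $M$-Lipschitz convex function on $\mathbb R^m$ and apply the subdifferential sum rule. If $\hat Q^0$ has a gradient bounded by $M$, this gradient satisfies (3), and we recover the original algorithm. At a kink, (3) selects a slope that certifies the optimality of $s^k$.

We will also consider a particular stepsize rule. Put $t_k=\sum_{i<k}a_i$. The *safeguarded stepsizes* are
$$a_k=\frac{2^{-\nu_k}}{k+2},\qquad \nu_k=\#\{i<k:\ \|s^{i+1}-s^i\|>(1+t_{i+1})^{-2}\}.\tag{5}$$
This rule requires no constants from the problem or the approximation.

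### An Example

Take $\mathcal S=[0,3]$, $C=0$ and $Q(s)=|s-\frac32|$. Let $\hat Q^0$ interpolate $s^2/2$ at the integers. We may take $s^k$ to be an integer nearest to $-r^k$, with $\hat q^k=0$. For $a_k=3/(k+4)$, the first states are $0,1,1,2,1,2$. Integer states can never be closer than $\frac12$ to the optimum, so an error proportional to the spacing of the breakpoints is unavoidable.

The proportionality constant must depend on the matrices. Take $\mathcal S=[-N,N]\times[0,1]$ with $N$ a positive integer, $\tau=1/(8N)$, and
$$Q(s)=|s_2-\tfrac12|+\big(|s_2-\tfrac12|-\tau(N+s_1)\big)_++\tau s_1/2 .$$
The unique optimum is $(-N,\frac12)$. At integer states, however, $g_1^k=-\tau/2$. If $s_1^k<N$ for all large $k$, then (3) and (4) give $r_1^k\to-\infty$, whereas (4) keeps $r^k$ bounded. Integer iterates therefore return infinitely often to $s_1=N$.

## 3. CONVERGENCE OF SHAPE

We begin with the assumptions and the two main theorems. We then establish three lemmas, which concern the approximations, the recourse function and perturbed constraints. The proofs of the theorems follow.

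### Convergence Theorems

Let $\mathcal H_k$ be the history before $\omega^{k+1}$ is drawn. It includes $s^k$ and $p^k$. We assume the following.

- **(A.1)** $\mathcal X$ is nonempty, convex and compact, and $C$ is Lipschitz on $\mathcal S$. The last condition is automatic if $B=I$ or if $\mathcal X$ is a polytope.
- **(A.2)** $E\,Q(\cdot,\omega)$ is finite, convex and continuous on $\mathcal S$.
- **(A.3)** $\omega^{k+1}$ is distributed as $\omega$ and is independent of $\mathcal H_k$, and $\|g^k\|\le G$.
- **(A.4)** $\hat Q^0$ is convex and $M$-Lipschitz on $\mathcal S$.
- **(A.5)** $a_k\in(0,1)$ is $\mathcal H_k$-measurable, and almost surely $\sum a_k=\infty$ and $\sum a_k^2<\infty$.

We say that the problem has *finitely many matrices* if

- **(F)** $\mathcal X=\{x:Ax\le b\}$, and $(W(\omega),T(\omega))$ takes finitely many values.

Condition (F) does not restrict the distribution of $c_1$, $h$, $y^-$ or $y^+$.

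**THEOREM 1.** *Assume (A.1)–(A.5), and let $\hat Q^0$ be strictly convex on $\mathcal S$. Then $f(s^k)\to f^*$ almost surely. Moreover, $s^k$ converges almost surely to a point of $\mathcal S^*$ if either*

*(a) condition (F) holds, or*

*(b) $\sum_k a_k\|s^{k+1}-s^k\|<\infty$ almost surely.*

*Under (A.1)–(A.4) and strict convexity, the stepsizes (5) always satisfy (A.5) and (b).*

Strong convexity implies (b), as we note after Lemma 1. Theorem 1 therefore contains the theorem of Cheung and Powell. The next theorem does not require strict convexity.

**THEOREM 2.** *Assume (A.1)–(A.5) and (F). Suppose that for some $\delta>0$,*
$$|\hat Q^0(s)-H(s)|\le\mu\delta^2\qquad\forall s\in\mathcal S,\tag{6}$$
*where $H:\mathbb R^m\to\mathbb R$ is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient. Then almost surely there is a point $s^*\in\mathcal S^*$ such that*
$$\limsup_{k\to\infty}\|s^k-s^*\|\le K\delta .$$
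*The constant $K$ depends only on $\kappa$, $A$, $B$ and the possible values of $(W,T)$.*

Here $\mu$-strong convexity means that $H-\frac\mu2\|\cdot\|^2$ is convex. No growth condition is placed on $f$. The constant does not depend on $b$, the costs, the probabilities or the stepsizes.

**COROLLARY 1.** *Assume (A.1)–(A.3), (A.5) and (F). Let $\hat Q^0(s)=\sum_i\hat Q_i(s_i)$, where each $\hat Q_i$ is linear between consecutive integers and its slope increases at every integer by an amount in $[\mu,\kappa\mu]$, with $\mu>0$. Then Theorem 2 holds with $\delta=\sqrt{m\kappa/8}$.*

PROOF. Put $H_i(t)=\int_{-1/2}^{1/2}\hat Q_i(t+\tau)\,d\tau$. Almost everywhere, $H_i''(t)$ is the slope increment at the integer nearest to $t$. Also $0\le H_i-\hat Q_i\le\kappa\mu/8$. Take $H=\sum_iH_i$. $\square$

Suppose that the first stage is a network with integer supplies and capacities, and that the $s_i$ are arc flows. In the setting of Corollary 1, Step 2 is then a minimum cost flow problem, and we may choose an integer solution at every iteration. The corollary bounds the eventual error in these states by a number of vehicles that does not grow with the size of the fleet.

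We use two standard results.

**MARTINGALE CONVERGENCE THEOREM** (Neveu 1975, Chapter VII). *A square integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum.*

**HOFFMAN'S THEOREM** (Hoffman 1952). *For every matrix $F$ there is a constant $\chi$ such that, whenever $\{x:Fx\le d\}$ is nonempty, every $x$ lies within distance $\chi\|(Fx-d)_+\|_\infty$ of this set.*

### Properties of the Approximations

Define
$$\xi^k=g^k-E\{g^k|\mathcal H_k\},\qquad w^k=E\{g^k|\mathcal H_k\}-\hat q^k .$$
By (3), $-\hat q^k$ is a subgradient of $C$ at $s^k$. Hence $w^k$ is a subgradient of $f$ at $s^k$, as in the normal map formulation of Qiu et al. (2023).

Equation (4) gives $\|r^k\|\le G+M$; this is the argument of Lemma 2 of Cheung and Powell. We may therefore fix a constant $L$ that bounds $\|w^k\|$, $\|g^k-\hat q^k\|$ and the Lipschitz constants of all the functions $C+\hat Q^k$.

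By the martingale convergence theorem, $\sum a_k\xi^k$ and $\sum a_k\xi^k\cdot s^k$ converge almost surely. We fix a sample path on which they converge and (A.5) holds. Following a standard device of stochastic approximation (see Kushner and Clark 1978), we absorb the noise by setting $\tilde r^k=r^k+\sum_{i\ge k}a_i\xi^i$. This sequence is bounded, and
$$\tilde r^{k+1}=\tilde r^k+a_kw^k,\qquad \tilde r^{k+1}-r^k\to0.\tag{7}$$

We use the gap function of Cheung and Powell, evaluated at an arbitrary point $u\in\mathcal S$:
$$V^k(u)=(C+\hat Q^k)(u)-(C+\hat Q^k)(s^k).$$
It satisfies $0\le V^k(u)\le L\|u-s^k\|$.

**LEMMA 1.** *There are numbers $\zeta_j\to0$ such that, for all $k\ge j$ and $u\in\mathcal S$,*
$$V^k(u)\le V^j(u)-\sum_{i=j}^{k-1}a_i\big(f(s^i)-f(u)-L\|s^{i+1}-s^i\|\big)+\zeta_j.\tag{8}$$
*If $\hat Q^0$ is strictly convex, there is a nondecreasing function $\rho$, with $\rho(t)\to0$ as $t\downarrow0$, such that*
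$$\|u-s^k\|\le\rho(V^k(u)),\qquad\|s^{k+1}-s^k\|\le\rho(LDa_k).\tag{9}$$
*The inequalities (9) hold for arbitrary stepsizes in $(0,1)$.*

PROOF. By (4),
$$V^{k+1}(u)=V^k(u)-V^k(s^{k+1})+a_k(w^k+\xi^k)\cdot(u-s^{k+1}).\tag{10}$$
Drop the second term on the right, and write $u-s^{k+1}=(u-s^k)+(s^k-s^{k+1})$. Use $w^k\cdot(u-s^k)\le f(u)-f(s^k)$ and sum. The tails of the two martingale series bound the noise terms uniformly in $u$ and $k$. This gives (8).

Next define
$$\rho(t)=\max\Big\{\|u-s\|:\ u,s\in\mathcal S,\ \ \hat Q^0(u)+\hat Q^0(s)-2\hat Q^0\big(\tfrac{u+s}2\big)\le t\Big\}.$$
Compactness and strict convexity give $\rho(t)\to0$. Since $V^k\ge0$, $V^k(s^k)=0$ and $C$ is convex,
$$V^k(u)\ge\hat Q^0(u)+\hat Q^0(s^k)-2\hat Q^0\big(\tfrac{u+s^k}2\big).\tag{11}$$
This proves the first inequality in (9). The second follows because (10) gives
$$V^{k+1}(s^k)\le La_k\|s^{k+1}-s^k\|\le LDa_k.\qquad\square\tag{12}$$

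If $\hat Q^0$ is strongly convex, (11) and (12) give $\|s^{k+1}-s^k\|=O(a_k)$, and condition (b) follows.

### Properties of the Recourse Function

Part (i) of the next lemma is an exchange inequality of the kind used in proximity theorems (Cook et al. 1986, Hochbaum and Shanthikumar 1990). The idea of extracting finite structure from the matrices, independently of the number of scenarios, appears in Hemmecke and Schultz (2003) and Cslovjecsek et al. (2021).

**LEMMA 2.** *Under (F) there is a finite set $\mathcal U\subset\mathbb R^m$ of unit vectors, determined by the matrices, with the following properties.*

*(i) Let $s,u\in\mathcal S$, and suppose that $v\cdot e$ lies between $0$ and $v\cdot(s-u)$ for every $v\in\mathcal U$. Then $u+e$ and $s-e$ belong to $\mathcal S$, and*
$$f(u+e)+f(s-e)\le f(u)+f(s).\tag{13}$$

*(ii) Put $\beta_v=\max_{u\in\mathcal S^*}v\cdot u$. Every subgradient of $f$ at $s$ is a nonnegative combination of vectors $v\in\mathcal U$ with $v\cdot s\ge\beta_v$.*

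PROOF. Fix a value of $(W,T)$. For each closed orthant $O$, the cone $\{\pi:W^{\mathsf T}\pi\in O\}$ is finitely generated. Let $\Pi$ collect generators of all these cones. Suppose that $\pi\cdot Te$ lies between $0$ and $\pi\cdot T(s-u)$ for every $\pi\in\Pi$.

Let $y$ and $y'$ solve (2) at $u$ and $s$, respectively. Let $Y$ be the box of vectors lying componentwise between $0$ and $y'-y$. The set $WY$ contains $0$ and $-T(s-u)$. Therefore
$$-\pi\cdot Te\le\max_{d\in Y}\pi\cdot Wd\qquad\forall\pi\in\Pi.$$
Both sides are linear in $\pi$ on each of the cones above, so the inequality holds for every $\pi$. Hence $-Te=Wd$ for some $d\in Y$. The vectors $y+d$ and $y'-d$ are feasible at $u+e$ and $s-e$, and their total cost equals that of $y$ and $y'$. This proves (13) for $Q(\cdot,\omega)$.

After slack variables are added, $C$ is also a value function of the form (2). The same argument proves (13) for $C$ and shows that $u+e,\,s-e\in\mathcal S$. Let $\mathcal V$ consist of all the nonzero vectors $\pm T^{\mathsf T}\pi$ obtained from the two stages, normalized. Taking expectations proves (i) for $\mathcal V$, and hence for any larger set.

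For $d\in\mathbb R^m$, let $\mathcal K(d)$ be the cone generated by $\{v\in\mathcal V:v\cdot d\ge0\}$. There are finitely many such cones. Form $\mathcal U$ by adding to $\mathcal V$ a finite set of unit generators for each of their intersections.

Let $w$ be a subgradient of $f$ at $s$, and let $u\in\mathcal S^*$. Suppose that $v\cdot e\ge0$ for all $v\in\mathcal K(s-u)$. Because $\mathcal V=-\mathcal V$, the vector $te$ meets the hypothesis of (i) for $\mathcal V$ when $t>0$ is small. Thus
$$t\,w\cdot e\ge f(s)-f(s-te)\ge f(u+te)-f(u)\ge0 .$$
Farkas' lemma gives $w\in\mathcal K(s-u)$. It follows that $w\in\bigcap_{u\in\mathcal S^*}\mathcal K(s-u)$. Every generator $v$ of this intersection satisfies $v\cdot s\ge\beta_v$. $\square$

Under (F), we may accordingly write
$$w^k=\sum_{v\in\mathcal U}\lambda_v^kv,\qquad\lambda_v^k\ge0,\qquad\lambda_v^k>0\ \Rightarrow\ v\cdot s^k\ge\beta_v.\tag{14}$$
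Equations (7) and (14) describe a relaxation method for finitely many inequalities. In this respect Theorem 2 is related to the boundedness theorems of Block and Levin (1970) and Amaldi and Hauser (2005).

### Properties of Perturbed Constraints

This subsection is needed only for Theorem 2. For now, let $\gamma=(b,\beta)$ denote an arbitrary vector of right-hand sides. A *system* is obtained from the constraints
$$Ax\le b,\qquad v\cdot Bx\le\beta_v\quad(v\in\mathcal U)$$
by deleting some and changing some to equations. A point solves a system *within $t$* if it violates no constraint by more than $t$.

We will apply Hoffman's theorem to finitely many matrices, all assembled from $A$, $B$ and $\mathcal U$. Let $\chi\ge1$ be a common constant for them, enlarged so that it also bounds distances after multiplication by $B$.

For $I\subset\mathcal U$, let
$$\mathcal X_I(\gamma)=\{x:Ax\le b,\ \ v\cdot Bx=\beta_v\ \ \forall v\in I\},$$
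$$\Psi_r(x)=c_0\cdot x+H(Bx)+r\cdot Bx .$$
These sets are bounded, because the original set $\mathcal X$ is nonempty and bounded. If $x$ minimizes $\Psi_r$ on $\mathcal X_I(\gamma)$, then
$$\Psi_r(x')\ge\Psi_r(x)+\tfrac\mu2\|Bx'-Bx\|^2\qquad\forall x'\in\mathcal X_I(\gamma).\tag{15}$$
In particular, the minimizing state $z_I(r,\gamma)=Bx$ is unique.

Part (i) below is a form of a known Lipschitz property (see Yen 1995), proved here to identify the constant. Part (ii) moves the right-hand sides slightly, so that every nearly solvable system becomes solvable.

**LEMMA 3.** *(i) If $\mathcal X_I(\gamma)$ and $\mathcal X_I(\gamma')$ are nonempty, then*
$$\|z_I(r,\gamma)-z_I(r',\gamma')\|\le\|r-r'\|/\mu+\kappa\chi\|\gamma-\gamma'\|_\infty .$$

*(ii) For each $\Lambda\ge1$ there is a constant $K_\Lambda$, depending only on $\Lambda$ and the matrices, with the following property. Given $\gamma$ and $\delta>0$, there are $\varepsilon\in[\delta,K_\Lambda\delta]$ and $\gamma'$ with $\|\gamma'-\gamma\|_\infty\le\varepsilon$ such that every system with right-hand side $\gamma'$ that can be solved within $\Lambda\varepsilon$ has an exact solution.*

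PROOF. (i) For $\gamma=\gamma'$, add the inequalities (15) for $r$ and $r'$. It remains to treat $r=r'$.

Write the constraints as inequalities with matrix $F$. Let $x$ and $x'$ be minimizers for $\gamma$ and $\gamma'$, with active rows $J$ and $J'$. Put $d=x'-x$ and $t=\|\gamma-\gamma'\|_\infty$. Then $F_Jd\le t$ and $F_{J'}d\ge-t$ componentwise. Hoffman's theorem gives a vector $d_0$ with
$$F_Jd_0\le0,\qquad F_{J'}d_0\ge0,\qquad\|B(d-d_0)\|\le\chi t .$$
Thus $d_0$ is a feasible direction at $x$, and $-d_0$ is one at $x'$. With $\Delta=\nabla H(Bx')-\nabla H(Bx)$, the two optimality conditions give $\Delta\cdot Bd_0\le0$. Consequently,
$$\mu\|Bd\|^2\le\Delta\cdot Bd\le\Delta\cdot B(d-d_0)\le\kappa\mu\|Bd\|\,\chi t .$$

(ii) Put $\delta_i=\delta(\chi(\Lambda+1))^i$. Let $\mathcal F_i$ be the family of systems that can be solved within $\delta_i$ for the right-hand side $\gamma$. These families increase with $i$. Hence $\mathcal F_i=\mathcal F_{i+1}$ for some $i$ no larger than the number of systems.

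Combine the systems in $\mathcal F_i$, giving each its own copy of $x$ and treating the common right-hand side as an unknown. The combined system is homogeneous, and therefore solvable. Hoffman's theorem gives a vector $\gamma'$ within $\varepsilon=\chi\delta_i$ of $\gamma$ for which every system in $\mathcal F_i$ is solvable.

A system that can be solved within $\Lambda\varepsilon$ for $\gamma'$ can be solved within $(\Lambda+1)\varepsilon=\delta_{i+1}$ for $\gamma$. It therefore belongs to $\mathcal F_i$. $\square$

We can now prove the two theorems.

### Proof of Theorem 1

*Step 1. Show that $\operatorname{dist}(s^k,\mathcal S^*)\to0$.*

Fix $\eta>0$, and call $i$ *good* if $f(s^i)\le f^*+\eta$. By (9), $L\|s^{i+1}-s^i\|\le\eta/2$ for large $i$. There are infinitely many good indices, since otherwise (8), with $u\in\mathcal S^*$, would give $V^k(u)\to-\infty$.

For large $k$, let $j\le k$ be the last good index, and let $u$ be the point of $\mathcal S^*$ nearest to $s^j$. The summands in (8) with $i>j$ are nonnegative. Hence
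$$V^k(u)\le L\max\{\operatorname{dist}(s,\mathcal S^*):f(s)\le f^*+\eta\}+LDa_j+\zeta_j .$$
Let $k\to\infty$, so that $j\to\infty$, and then let $\eta\to0$. By compactness, $\min_{u\in\mathcal S^*}V^k(u)\to0$. Now (9) gives the claim, and continuity gives $f(s^k)\to f^*$.

*Step 2. Prove convergence under (F).*

Take $u^*$ in the relative interior of $\mathcal S^*$, and define
$$\mathcal U_0=\{v\in\mathcal U:v\cdot u^*=\beta_v\},\qquad\mathcal S_0=\{s\in\mathcal S:v\cdot s=\beta_v\ \ \forall v\in\mathcal U_0\}.$$
A linear function maximized at $u^*$ is constant on $\mathcal S^*$, so $\mathcal S^*\subset\mathcal S_0$. Let
$$\Phi(r)=\min_{s\in\mathcal S_0}\{C(s)+\hat Q^0(s)+r\cdot(s-u^*)\}.$$
The minimizer $z(r)$ is unique, and hence continuous in $r$. It does not change when a vector in $\operatorname{span}\mathcal U_0$ is added to $r$.

Put $z^k=z(\tilde r^{k+1})$. Because $\mathcal S^*\subset\mathcal S_0$,
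$$V^k(z^k)\le\min_{u\in\mathcal S^*}V^k(u)+D\|\tilde r^{k+1}-r^k\|\to0 .$$
Thus $z^k-s^k\to0$ by (9). Using $z^k$ as a trial point for $\Phi(\tilde r^k)$, we obtain
$$\Phi(\tilde r^{k+1})-\Phi(\tilde r^k)\ge a_k\sum_v\lambda_v^k\,v\cdot(z^k-u^*).\tag{16}$$

The terms with $v\in\mathcal U_0$ vanish. If $v\notin\mathcal U_0$ and $\lambda_v^k>0$, then (14) gives, for large $k$,
$$v\cdot(z^k-u^*)\ge\tfrac12(\beta_v-v\cdot u^*)>0 .$$
Since $\Phi(\tilde r^k)$ is bounded, $\sum_ka_k\lambda_v^k<\infty$ for every $v\notin\mathcal U_0$. By (7), $\tilde r^k$ converges modulo $\operatorname{span}\mathcal U_0$. Therefore $z^k$ converges, and so does $s^k$. The limit is optimal by Step 1.

*Step 3. Prove convergence under (b).*

Let $u$ be a limit point of $s^k$. It is optimal by Step 1. For $k\ge j$, (8) gives
$$V^k(u)\le L\|u-s^j\|+L\sum_{i\ge j}a_i\|s^{i+1}-s^i\|+\zeta_j .$$
We can make the right side arbitrarily small by the choice of $j$. Thus $V^k(u)\to0$, and $s^k\to u$ by (9).

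*Step 4. Verify the safeguarded stepsizes.*

The stepsizes (5) are $\mathcal H_k$-measurable and square summable. By (9), $\|s^{k+1}-s^k\|\to0$. If $t_k$ were bounded, the thresholds in (5) would stay away from zero. Then $\nu_k$ would be bounded, which forces $t_k\to\infty$, a contradiction. So (A.5) holds.

The iterations counted in (5) contribute at most $D\sum_{\nu\ge0}2^{-\nu}$ to the sum in (b). The others contribute at most
$$\sum_k \frac{a_k}{(1+t_{k+1})^2}\le\int_0^\infty\frac{dt}{(1+t)^2}=1.\qquad\square$$

### Proof of Theorem 2

*Step 1. Fix the constants and perturb the constraints.*

Put $R=\kappa\chi+3$ and $R_0=0$, and define
$$R_{j+1}=R_j+\sqrt\kappa\,\chi(R_j+R+1)+1,\qquad\Lambda=R_{|\mathcal U|}+R+1 .$$
Apply Lemma 3(ii) to $\gamma=(b,\beta)$, with $b$ from (F) and $\beta$ from Lemma 2. We obtain $\varepsilon$ and $\gamma'=(b',\beta')$. Let
$$P=\{x:Ax\le b',\ \ v\cdot Bx\le\beta'_v\ \ \forall v\in\mathcal U\}.$$
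Every $x\in\mathcal X$ with $Bx\in\mathcal S^*$ solves this system within $\varepsilon$. Hence $P$ is nonempty, and each point of $\mathcal S^*$ is within $\chi\varepsilon$ of $BP$.

In this proof, take $u^*$ in the relative interior of $BP$, and let $\mathcal U_0=\{v:v\cdot u^*=\beta'_v\}$. These equations hold throughout $BP$, so
$$|v\cdot u-\beta'_v|\le\chi\varepsilon\qquad\forall u\in\mathcal S^*,\ v\in\mathcal U_0.\tag{17}$$

By (6), a decision attaining $C(s^k)$ minimizes $\Psi_{r^k}$ over $\mathcal X$ to within $2\mu\delta^2$. So (15) gives $\|s^k-z_\emptyset(r^k,\gamma)\|\le2\delta$. Write $z_I(r)$ for $z_I(r,\gamma')$. By Lemma 3(i) and (7),
$$\|s^k-z_\emptyset(\tilde r^{k+1})\|\le R\varepsilon\tag{18}$$
for all large $k$. We consider only such $k$.

*Step 2. Construct a monotone potential.*

We offer a reward for each equation that is imposed:
$$\Phi(r)=\min_{I\subset\mathcal U}\ \min_{x\in\mathcal X_I(\gamma')}\Big\{\Psi_r(x)-r\cdot u^*-\tfrac\mu2R_{|I|}^2\varepsilon^2\Big\}.$$
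Empty sets are ignored. Let $(I,x)$ attain this minimum at $r=\tilde r^{k+1}$, and put $z^k=Bx$ and $j=|I|$. Comparing with $I=\emptyset$ and using (15) and (18), we get
$$\|z^k-s^k\|\le(R_j+R)\varepsilon.\tag{19}$$
We claim that
$$|v\cdot z^k-\beta'_v|>(R_j+R+1)\varepsilon\qquad\forall v\notin I.\tag{20}$$

Suppose that (20) fails for some $v$. Take the system defining $\mathcal X_{I\cup\{v\}}(\gamma')$, and change to equations the rows of $A$ that are active at $x$. The point $x$ solves this system within $(R_j+R+1)\varepsilon\le\Lambda\varepsilon$. By the choice of $\gamma'$ and Hoffman's theorem, there is an exact solution $x'$ with
$$\|B(x'-x)\|\le\chi(R_j+R+1)\varepsilon .$$
Both $x'-x$ and $x-x'$ are feasible directions for $\mathcal X_I(\gamma')$ at $x$. The derivative of $\Psi_r$ along them therefore vanishes, and
$$\Psi_r(x')-\Psi_r(x)\le\tfrac{\kappa\mu}2\chi^2(R_j+R+1)^2\varepsilon^2<\tfrac\mu2(R_{j+1}^2-R_j^2)\varepsilon^2 .$$
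Then $(I\cup\{v\},x')$ improves on $(I,x)$, a contradiction. This proves (20).

If $\lambda_v^k>0$, then $v\cdot s^k\ge\beta'_v-\varepsilon$ by (14). By (19), $v\cdot z^k-\beta'_v\ge-(R_j+R+1)\varepsilon$. Either $v\in I$ or (20) applies, and in both cases $v\cdot z^k\ge\beta'_v$. Using $(I,x)$ as a trial pair for $\Phi(\tilde r^k)$ gives
$$\Phi(\tilde r^{k+1})-\Phi(\tilde r^k)\ge a_k\sum_v\lambda_v^k\big[(v\cdot z^k-\beta'_v)+(\beta'_v-v\cdot u^*)\big].\tag{21}$$
Both differences in the bracket are nonnegative whenever $\lambda_v^k>0$.

*Step 3. Show that all but the nearly tight directions have finite total weight.*

Call $v$ *neutral* at iteration $k$ if $v\in\mathcal U_0$ and $|v\cdot s^k-\beta'_v|\le\Lambda\varepsilon$. Let $\ell_k$ be the sum of $\lambda_v^k$ over the vectors that are not neutral.

Consider such a vector with $\lambda_v^k>0$. If $v\notin\mathcal U_0$, the bracket in (21) is at least the positive constant $\beta'_v-v\cdot u^*$. If $v\in\mathcal U_0$, then $v\cdot s^k-\beta'_v>\Lambda\varepsilon$, and the bracket is at least $\varepsilon$ by (19). Since $\Phi(\tilde r^k)$ is bounded,
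$$\sum_ka_k\ell_k<\infty.\tag{22}$$

In particular, $\tilde r^k$ converges modulo $\operatorname{span}\mathcal U_0$. The map $z_{\mathcal U_0}$ is defined because $P\subset\mathcal X_{\mathcal U_0}(\gamma')$. It is continuous and is unaffected by shifts in that span. Hence $z_{\mathcal U_0}(\tilde r^k)$ converges to some point $\bar z$.

*Step 4. Show that the iterations far from $\mathcal S^*$ have finite total stepsize.*

Fix $u\in\mathcal S^*$ and put $d=s^k-u$. By (17), each neutral vector satisfies $|v\cdot d|\le(\Lambda+\chi)\varepsilon$. Consider the following linear conditions on $e$: the number $v\cdot e$ lies between $0$ and $v\cdot d$ for all $v\in\mathcal U$, and it is zero for neutral $v$. They are satisfied by $e=0$, and $e=d$ violates them by at most $(\Lambda+\chi)\varepsilon$. By Hoffman's theorem they have a solution with $\|e-d\|\le\chi(\Lambda+\chi)\varepsilon$.

Put $K_1=\chi(\Lambda+\chi)+1$, and call $k$ *far* if $\operatorname{dist}(s^k,\mathcal S^*)\ge K_1\varepsilon$. For such $k$, the point $u+e$ is at distance at least $\varepsilon$ from $\mathcal S^*$. It belongs to $\mathcal S$ by Lemma 2(i), so $\|e\|\le D$. By compactness, $f(u+e)-f^*\ge\theta$ for some $\theta>0$ independent of $k$. Now (13) gives
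$$\theta\le f(s^k)-f(s^k-e)\le w^k\cdot e\le D\ell_k .$$
By (22), the sum of $a_k$ over the far indices is finite.

*Step 5. Locate the whole sequence.*

Suppose that $j$ is large and not far, and let $z=z_\emptyset(\tilde r^{j+1})$. Put $K_2=R+K_1+\chi$. By (17) and (18),
$$\operatorname{dist}(z,\mathcal S^*)\le K_2\varepsilon,\qquad|v\cdot z-\beta'_v|\le K_2\varepsilon\quad\forall v\in\mathcal U_0 .$$
Obtain $\gamma''$ from $\gamma'$ by replacing $\beta'_v$ with $v\cdot z$ for $v\in\mathcal U_0$. Then $z=z_{\mathcal U_0}(\tilde r^{j+1},\gamma'')$. Lemma 3(i) and Step 3 give
$$\|z_\emptyset(\tilde r^{j+1})-\bar z\|\le\kappa\chi K_2\varepsilon+o(1).\tag{23}$$
Because $\sum a_k=\infty$, infinitely many indices are not far. Hence some $s^*\in\mathcal S^*$ lies within $(1+\kappa\chi)K_2\varepsilon$ of $\bar z$.

For arbitrary $k$, let $j\ge k$ be the first index that is not far. Step 4 and $a_j\to0$ give $\sum_{i=k}^{j}a_i\to0$ as $k\to\infty$. Thus $\tilde r^{j+1}-\tilde r^{k+1}\to0$. Combining (18), Lemma 3(i) and (23), we obtain
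$$\limsup_{k\to\infty}\|s^k-s^*\|\le(R+K_2+2\kappa\chi K_2)\,\varepsilon .$$
Finally, $\varepsilon\le K_\Lambda\delta$, and the constants $R$, $K_2$, $\chi$ and $K_\Lambda$ depend only on $\kappa$ and the matrices. $\square$

## 4. NECESSITY OF THE ASSUMPTIONS

We first show that strict convexity cannot be weakened in Theorem 1. We then show that the iterates may diverge if both (a) and (b) are dropped. Throughout this section $B=I$, $c_0=0$ and $\operatorname{sign}(0)=1$.

**THEOREM 3.** *Let $\mathcal S$ be a polytope, and let $\hat Q^0$ satisfy (A.4) without being strictly convex. Then there are a deterministic problem satisfying (A.1)–(A.3) and (F), a choice of its subgradients, and a stepsize rule satisfying (A.5), for which $f(s^k)\not\to f^*$.*

PROOF. The function $\hat Q^0$ is affine on some segment $[z-e,z+e]\subset\mathcal S$ with $e\ne0$. Take an orthonormal basis $e_1,\dots,e_m$ with $e_1=e/\|e\|$, and let
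$$Q(s)=\sum_i|e_i\cdot(s-z)|,\qquad g^k=\sum_i\operatorname{sign}(e_i\cdot(s^k-z))\,e_i .$$
The unique optimum is $z$, and $|g^k\cdot e|=\|e\|$.

We define special iterations recursively. If $j-1$ have occurred, iteration $k$ is special when $k$ is even and $V^k(z)\le4^{-j}$. In that case set $a_k=2^{-j}$. Otherwise set $a_k=1/(k+2)$. Then (A.5) holds.

Suppose that $f(s^k)\to f^*$. Then $s^k\to z$ and $V^k(z)\to0$, so there are infinitely many special iterations. At each of them $V^k(z\pm e)\le2a_k^2$, because $V^k$ is nonnegative and affine on the segment.

By (3) and convexity, $0\le\hat q^k\cdot(u-s^k)\le V^k(u)$ for every $u\in\mathcal S$. Together with (10) and $V^{k+1}(u)\ge0$, this gives
$$a_kg^k\cdot(s^{k+1}-u)\le V^k(u)-V^k(s^{k+1})+a_k\hat q^k\cdot(s^{k+1}-u)\le V^k(u).$$
Choose $u=z\pm e$ so that $g^k\cdot(u-z)=-\|e\|$. At special iterations we get $g^k\cdot(s^{k+1}-z)\le2a_k-\|e\|$. This contradicts $s^k\to z$. $\square$

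For the second result, let $\mathcal S=[-1,1]^2$ and
$$\hat Q^0(s)=\tfrac12s_1^2+\psi(s_2),$$
where $\psi$ is even, strictly convex and continuously differentiable on $[-1,1]$. Let $\varphi$ be the inverse of $\psi'$ on $[0,\psi'(1)]$, extended by the value $1$ to larger arguments. Put $\underline a_k=\min_{i<k}a_i$.

**THEOREM 4.** *Let the stepsizes be deterministic and satisfy (A.5), and suppose that*
$$\limsup_{k\to\infty}t_k\,\varphi(\underline a_k)=\infty.\tag{24}$$
*Then there is a problem satisfying (A.1)–(A.3), with fixed $W$ and countably many values of $T$, for which almost surely $s_1^k=1$ infinitely often and $s_1^k=-1$ infinitely often.*

PROOF. *Step 1. Define the problem.*

Let $\omega=(J,Z)$, where $P(J=j)=2^{-j}$ for $j\ge1$ and $Z$ is an independent fair sign. For numbers $1=\tau_0>\tau_1>\tau_2>\dots>0$ chosen below, set
$$Q(s,\omega)=2|s_2|+Zs_2+\big(|s_2|-\tau_J(2+(-1)^Js_1)\big)_+ .$$
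This is the minimum of $y_1+y_2$ subject to $y_1\ge(Z\pm2)s_2$, $y_2\ge\pm s_2-\tau_J(2+(-1)^Js_1)$ and $y_2\ge0$. The optimal set is $[-1,1]\times\{0\}$.

Let $I_k$ indicate that the last term of $Q(s^k,\omega^{k+1})$ is positive. We use the subgradients
$$g_1^k=-(-1)^J\tau_JI_k,\qquad g_2^k=(2+I_k)\operatorname{sign}(s_2^k)+Z .$$
Put $z^k=-r^k$. Then $s_1^k$ is the projection of $z_1^k$ onto $[-1,1]$, and $s_2^k=\operatorname{sign}(z_2^k)\varphi(|z_2^k|)$. With $p^k=\nabla\hat Q^0(s^k)$, Equation (4) gives
$$|z_1^k|\le2,\qquad z_1^{k+1}-z_1^k=-a_kg_1^k-a_k(z_1^k-s_1^k).\tag{25}$$

*Step 2. Bound the second coordinate from both sides.*

The number $(1-a_k)z_2^k+a_k\psi'(s_2^k)$ lies between $0$ and $z_2^k$. Also $g_2^k$ has the sign of $z_2^k$, and $1\le|g_2^k|\le4$. Hence
$$|z_2^{k+1}|\le\max\{|z_2^k|-a_k,\ 4a_k\}.$$
Since $a_k\to0$ and $\sum a_k=\infty$, we have $|s_2^k|\le\sigma_k$ for a deterministic sequence $\sigma_k\le1$ that tends to zero. This sequence does not depend on the $\tau_j$.

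The two values of $Z$ produce values of $z_2^{k+1}$ that differ by $2a_k$. So if $Y_k$ indicates the event $|s_2^k|\ge\varphi(a_{k-1})$, then $E\{Y_k|\mathcal H_{k-1}\}\ge\frac12$.

*Step 3. Make the first coordinate drift in alternating directions.*

Start with $n'_0=0$. For $j\ge1$, choose $n_j>n'_{j-1}$ so that $\sigma_k\le\tau_{j-1}$ for all $k\ge n_j$. By (24) and $\varphi(\underline a_k)\to0$, we can then choose $n'_j>n_j$ so that $\tau_j=\varphi(\underline a_{n'_j})/4$ satisfies
$$\tau_j<\tau_{j-1},\qquad\tau_j\,t_{n'_{j-1}}\le1,\qquad2^{-j-1}\tau_j\,(t_{n'_j}-t_{n_j})\ge6 .$$

Let $n_j\le k<n'_j$. Outcomes with $J<j$ have $I_k=0$. If $Y_k=1$, then $|s_2^k|\ge4\tau_j$, so the outcome $J=j$ has $I_k=1$. Therefore
$$-(-1)^jE\{g_1^k|\mathcal H_k\}\ge2^{-j}\tau_jY_k-\tau_{j+1}.$$
The series $\sum a_k\xi_1^k$ and $\sum a_k(Y_k-E\{Y_k|\mathcal H_{k-1}\})$ converge almost surely. It follows that, as $j\to\infty$,
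$$-(-1)^j\sum_{k=n_j}^{n'_j-1}a_kg_1^k\ge5-o(1).$$

If $s_1^k\ne(-1)^j$ throughout this block, then $(-1)^j(z_1^k-s_1^k)\le0$ throughout it. By (25), $(-1)^jz_1^k$ then increases by at least $5-o(1)$ over the block. For large $j$ this contradicts $|z_1^k|\le2$. $\square$

For example, take $\psi(t)=t^4/4$ and $a_k=(k+2)^{-\alpha}$. Condition (24) holds for $\frac12<\alpha<\frac34$. For $\frac34<\alpha\le1$, (11) and (12) give $\|s^{k+1}-s^k\|=O(a_k^{1/3})$, and Theorem 1(b) gives convergence.

Furthermore, every deterministic sequence satisfying (A.5) meets (24) for some $\psi$. It suffices to choose a continuous, strictly increasing $\varphi$ on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$, such that $\varphi(\underline a_k)=t_k^{-1/2}$ along a subsequence. Thus no such sequence has the guarantee that Theorem 1 gives for the adaptive rule (5).

## 5. SUMMARY

Under (A.1)–(A.5), SHAPE does not need a differentiable or strongly convex approximation. When the problem has finitely many matrices, every strictly convex approximation gives almost sure convergence to a single optimal state. Approximations that are not strictly convex fail for some problem and stepsize rule. When the matrices are arbitrary, strict convexity still gives convergence of the objective values, and the safeguarded stepsizes give convergence of the states.

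Corollary 1 supplies a guarantee for the integer heuristic proposed by Cheung and Powell. For fixed networks and a fixed ratio of slope increments, the states eventually stay within a bounded number of units of one optimal state of the continuous problem. The bound is the same for every fleet size and demand distribution. It does not assert that the iterates are optimal among integer solutions.

Several questions remain. Our results are asymptotic, and the constant in Theorem 2 grows very quickly with the number of directions in Lemma 2. It would be useful to know whether a polynomial bound holds for networks. We also do not know whether the dependence on $\kappa$ can be removed when the approximation is separable.
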